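# Designs for correlated observations with an unknown correlation parameter: a sharp efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Konstantinou and Zhigljavsky constructed estimators and designs for regression with a known triangular covariance kernel, and found in their examples that the optimal design hardly changes with the kernel. We determine how far this insensitivity extends among the stationary triangular kernels $e^{-\lambda|t-t'|}$. In a linear model with $m$ continuously differentiable regression functions on an interval, one non-sequential $n$-point design is chosen for all $\lambda>0$. It is compared with the best $n$-point design for the true $\lambda$. For fixed $m$ and $n\to\infty$, we prove that the largest $A$- and $D$-efficiencies that can be guaranteed in every such model are, respectively,

$$
(1+o(1))\,\frac{\log\log n}{2m\log n}\qquad\text{and}\qquad(1+o(1))\,\frac{\log\log n}{2\log n}.
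$$

The least favourable models depend on $n$ and are constructed explicitly. Asymptotically, no isotonic homogeneous criterion is worse than the $A$-criterion. For Gaussian errors with known variance, both bounds are attained by unbiased estimators that do not use $\lambda$.

## 1 Introduction

An optimal design for correlated observations depends on the covariance kernel, which is rarely known before the experiment. Nevertheless, most of the theory takes the kernel as given [see Sacks and Ylvisaker (1966), Dette et al. (2016) or Pázman et al. (2022)]. This includes the work of Dette et al. (2017), who treated triangular kernels by discretizing the best linear unbiased estimator of the continuous time model. Their computations suggest that the assumption may be harmless. For a polynomial and a trigonometric model, their five-point designs for Brownian motion and for the kernel $e^{-|t-t'|}$ differ by at most $0.015$ in each point [see Table 2 of the 2015 preprint]. They state the observation only for these examples. One may ask whether it can be strengthened to a guarantee, so that an efficient estimator and design can be chosen without knowing the strength of the correlation.

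The closest earlier results concern particular regression functions, and they are encouraging. Bickel and Herzberg (1979) and Bickel et al. (1981) established robustness properties of the uniform design for least squares estimation of a location or a slope. Under exponential correlation the equidistant design is optimal for a constant mean [Kiseľák and Stehlík (2008)], and it is usually very efficient for weighted least squares in linear and quadratic regression [Dette et al. (2008)]. Wiens (2023) considers general models, but minimizes the largest loss over a class of covariance matrices, without comparing it to the optimum for each matrix. We know of no earlier efficiency bound that is uniform in both the regression functions and the correlation parameter.

In this paper we find the asymptotically best bound of this kind for the kernels $e^{-\lambda|t-t'|}$, $\lambda>0$. Up to a factor, these are all the continuous non-degenerate stationary triangular kernels [Doob (1942)]. We use the maximin efficiency of Müller (1995) and Dette (1997). With $m$ parameters and $n\to\infty$, its worst-case value is asymptotic to $\log\log n/(2m\log n)$ for the trace criterion used by Dette et al. (2017). For the $D$-criterion the factor $m$ disappears. Thus no constant efficiency can be guaranteed, but the loss is less than logarithmic in $n$, although $\lambda$ is unrestricted. These are worst-case statements about non-sequential designs, and the extremal model changes with $n$.

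A standard way to obtain a robust design is to combine locally optimal designs along a geometric grid of parameter values [see Braess and Dette (2007) for nonlinear models with independent errors]. This costs the logarithm of the parameter range, and so gives nothing on $(0,\infty)$. Two properties of the present problem overcome the difficulty. First, a small design takes care of all $\lambda$ outside $m$ intervals whose endpoints have ratio $n^2$. Secondly, a fraction $\rho$ of the observations yields efficiency close to $\rho$ on a whole interval of parameter values whose endpoints have ratio almost $1/\rho$.

Section 2 states the main result and decomposes the information matrix. In Section 3 we construct the least favourable models, beginning with one parameter. Section 4 gives designs that attain the bounds, and Section 5 shows that the estimator need not use $\lambda$ either. Some technical arguments are given in the Appendix.

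## 2 Maximin efficiency under exponential correlation

Consider the model

$$
Y_t=\theta^\top f(t)+\varepsilon_t,\qquad t\in[a,b],\tag{2.1}
$$

where $\{\varepsilon_t\}$ is a centered Gaussian process with $\mathbb E[\varepsilon_t\varepsilon_{t'}]=e^{-\lambda|t-t'|}$. The vector $f=(f_1,\dots,f_m)^\top$ belongs to the class $\mathcal F_m$ of vectors of $m$ linearly independent, continuously differentiable functions.

A design is a finite set $T\subset[a,b]$, and $\mathcal T_n$ is the set of designs with at most $n$ points. If $\mathbf X$ is the design matrix and $\Sigma_\lambda$ the covariance matrix of the observations, the information matrix is

$$
I_\lambda(T)=\mathbf X^\top\Sigma_\lambda^{-1}\mathbf X ,
$$

with $I_\lambda(\emptyset)=0$. Its inverse is the covariance matrix of the weighted least squares estimator. By the Cramér–Rao inequality, no unbiased estimator does better.

We write $\preceq$ for the Loewner ordering and put

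$$
A[z]=z^\top Az,\qquad \|z\|=\max_{t\in[a,b]}|z^\top f(t)|,\qquad d=\frac{m(m+1)}2 .
$$

A *criterion* is a function $\Phi\ge0$ on the non-negative definite $m\times m$ matrices that is isotonic, positively homogeneous of degree one, and positive on non-singular matrices. Examples are $\Phi_D(I)=(\det I)^{1/m}$ and $\Phi_A(I)=1/\operatorname{tr}(I^{-1})$, with $\Phi_A(I)=0$ for singular $I$. For $n\ge\max\{m,2\}$ and a design $S$ of any size, let

$$
\operatorname{eff}_n(S,\lambda)=\frac{\Phi(I_\lambda(S))}{\sup_{T\in\mathcal T_n}\Phi(I_\lambda(T))}.
$$

The efficiency that can be guaranteed in every model is

$$
e_n(\Phi)=\inf_{f\in\mathcal F_m}\ \sup_{S\in\mathcal T_n}\ \inf_{\lambda>0}\ \operatorname{eff}_n(S,\lambda).
$$

The design $S$ may therefore depend on $f$, $\Phi$ and $n$, but not on $\lambda$.

**Theorem 2.1.** *Fix $m\ge1$ and put $\gamma_n=\log\log n/(2\log n)$. As $n\to\infty$,*

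$$
e_n(\Phi_A)=(1+o(1))\,\frac{\gamma_n}{m},\qquad e_n(\Phi_D)=(1+o(1))\,\gamma_n .
$$

*Moreover, $e_n(\Phi)\ge(1-o(1))\,\gamma_n/m$ uniformly over all criteria $\Phi$.*

The upper bounds are proved in Section 3 and the lower bounds in Section 4. Both proofs separate the information in the values of $f$ from the information in its increments.

For $T=\{t_1<\dots<t_k\}$ and $2\le i\le k$, let $\Delta_i=t_i-t_{i-1}$ and $\nabla_i=f(t_i)-f(t_{i-1})$. With $\Delta_1=\Delta_{k+1}=\infty$, define the weights

$$
w_i=\tfrac12\tanh(\lambda\Delta_i/2)+\tfrac12\tanh(\lambda\Delta_{i+1}/2)
$$

and the matrices

$$
L_\lambda(T)=\sum_{i=1}^kw_if(t_i)f(t_i)^\top,\qquad
B(T)=\sum_{i=2}^k\frac{\nabla_i\nabla_i^\top}{\Delta_i},\qquad
M=\int_a^b\dot f\dot f^\top dt .
$$

The matrices $B$ and $M$ are those from which Dette et al. (2017) build their estimator for Brownian motion.

**Lemma 2.1.**

*(a) We have $B(T)\preceq M$ and*

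$$
L_\lambda(T)\preceq I_\lambda(T),\qquad \frac{B(T)}{2\lambda}\preceq I_\lambda(T)\preceq L_\lambda(T)+\frac{B(T)}{2\lambda}.
$$

*(b) We have $0<w_i\le1$, and $\sum_{t_i\in U}w_i\le1+\lambda|U|/2$ for every interval $U$ of length $|U|$.*

*(c) If $T\subset S$, then $I_\lambda(T)\preceq I_\lambda(S)$.*

*(d) If $1/R\le\lambda/\mu\le R$, then $\Sigma_\mu\preceq R\,\Sigma_\lambda$ and $I_\lambda(T)\preceq R\,I_\mu(T)$.*

**Proof of Lemma 2.1.** Put $y_i=z^\top f(t_i)$ and $r_i=e^{-\lambda\Delta_i}$. The Markov property gives the familiar formula

$$
I_\lambda(T)[z]=y_1^2+\sum_{i=2}^k\frac{(y_i-r_iy_{i-1})^2}{1-r_i^2}.
$$

Inserting the identity

$$
\frac{(y-rx)^2}{1-r^2}=\frac{r(y-x)^2}{1-r^2}+\frac{y^2}{1+r}-\frac{rx^2}{1+r}
$$

and collecting terms, we obtain

$$
I_\lambda(T)=L_\lambda(T)+\sum_{i=2}^k\frac{\nabla_i\nabla_i^\top}{2\sinh(\lambda\Delta_i)}.\tag{2.2}
$$

This proves the two inequalities in (a) that involve $L_\lambda(T)$. Next, $y_i^2+y_{i-1}^2\ge(y_i-y_{i-1})^2/2$ and

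$$
\tfrac14\tanh(x/2)+\frac1{2\sinh x}=\tfrac14\coth(x/2)\ge\frac1{2x}.
$$

Hence (2.2) also gives $I_\lambda(T)\succeq B(T)/(2\lambda)$. The bound $B(T)\preceq M$ is the Cauchy–Schwarz inequality.

In (b), the two outer gaps contribute at most $1/2$ each, and an inner gap contributes $\tanh(\lambda\Delta_i/2)\le\lambda\Delta_i/2$. Part (c) follows from $I_\lambda(T)[z]=\max_v\{2v^\top\mathbf Xz-v^\top\Sigma_\lambda v\}$. For (d), the spectral density of the errors is $\lambda/\{\pi(\lambda^2+\omega^2)\}$, and the ratio of the densities for $\lambda$ and $\mu$ lies between $\lambda/\mu$ and $\mu/\lambda$. $\Box$

In particular, every $T\in\mathcal T_n$ satisfies

$$
I_\lambda(T)[z]\le W_\lambda\|z\|^2+\frac{B(T)[z]}{2\lambda},\qquad W_\lambda=\min\{n,\,1+\lambda(b-a)\}.\tag{2.3}
$$

**Remark 2.1.**

(a) An affine change of time only rescales $\lambda$. Hence $e_n(\Phi)$ does not depend on $[a,b]$, and examples may be built on any compact interval.

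(b) The least favourable models have to vary with $n$. For fixed $f$ and large $n$, the uniform design satisfies $B\succeq M/2$ and $\sum_i(z^\top f(t_i))^2\ge c_fn\|z\|^2$ for some $c_f>0$. By Lemma 2.1, its information in the direction $z$ is at least each of
$$
\frac{M[z]}{4\lambda},\qquad c_f\|z\|^2,\qquad c_f\,n\tanh\Big(\frac{\lambda(b-a)}{2n}\Big)\|z\|^2 .
$$
By (2.3), its efficiency has a positive lower bound that depends on $f$ but not on $\lambda$.

(c) Nothing can be guaranteed over all triangular kernels. Let $m=1$, let $f$ be non-constant, and let $S$ be any design. Choose an interval $[s,s']$ disjoint from $S$ with $f(s)\ne f(s')$. Consider the kernels $\min\{q(t),q(t')\}$, where $q$ is positive and strictly increasing, has fixed values on $S$, and satisfies $q(s')-q(s)\to0$. The information of $S$ stays fixed, while that of $\{s,s'\}$ tends to infinity.

## 3 Least favourable regression models

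### 3.1 One-parameter models

Under weak correlation, observations should be concentrated where $f^2$ is largest. Under stronger correlation they have to be spread out. We construct a staircase on which about $1/\gamma_n$ values of $\lambda$ call for essentially disjoint sets of points.

Let $P$, $Q$ and an integer $J\ge1$ satisfy

$$
P\ge2,\qquad Q\ge2P,\qquad (PQ)^{J+1}\le n^2 .\tag{3.1}
$$

Let $\chi(t)=1$ for $|t|\le1$, $\chi(t)=\cos^2\{\pi(|t|-1)/2\}$ for $1\le|t|\le2$, and $\chi(t)=0$ otherwise. Define the continuously differentiable function

$$
g(t)=\sum_{k=1}^Jc_k\,\chi(t/Q^k),\qquad\text{where }\ \sum_{l=k}^Jc_l=P^{-k/2}\quad(k=1,\dots,J).
$$

Put $U_k=[-2Q^k,2Q^k]$ for $k\ge1$ and $U_0=\emptyset$. Then

$$
g^2\ge P^{-k}\ \text{ on }[-Q^k,Q^k],\qquad g^2\le P^{-k}\ \text{ on }U_k\setminus U_{k-1},\qquad g=0\ \text{ outside }U_J .\tag{3.2}
$$

The derivatives of the summands have disjoint supports, so $\int\dot g^2\le\frac{\pi^2}4\sum_k(PQ)^{-k}\le1$.

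Write $i_\lambda(S)$ for the information in the one-parameter model with regression function $g$, and let $\lambda_k=Pn/Q^k$ for $k=1,\dots,J$.

**Lemma 3.1.** *Assume (3.1).*

*(a) For $2\le p\le n$, the uniform $p$-point design $T$ on $[-Q^k,Q^k]$ satisfies $i_{\lambda_k}(T)\ge p\,P^{-k}\tanh P$.*

*(b) Every finite set $S\subset\mathbb R$ satisfies*

$$
\frac1J\sum_{k=1}^J\frac{i_{\lambda_k}(S)}{nP^{-k}}\le\frac P{P-1}\,\frac{|S\cap U_J|}{nJ}+\frac{5P^2}Q .
$$

**Proof of Lemma 3.1.** In (a) the spacing is at least $2Q^k/n$, so every weight is at least $\tanh P$. The assertion follows from (3.2) and Lemma 2.1(a).

For (b), let $N_l$ be the number of points of $S$ in $U_l\setminus U_{l-1}$. By Lemma 2.1(b), their total weight is at most $N_l$, and also at most $1+2\lambda_kQ^l$. Consequently,

$$
i_{\lambda_k}(S)\le\sum_{l\ge k}N_lP^{-l}+\sum_{l<k}P^{-l}(1+2\lambda_kQ^l)+\frac1{2\lambda_k},
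$$

and therefore

$$
\frac{i_{\lambda_k}(S)}{nP^{-k}}\le\frac1n\sum_{l\ge k}N_lP^{k-l}+\frac{P^k}n+2P\sum_{l<k}\Big(\frac PQ\Big)^{k-l}+\frac{(PQ)^k}{2Pn^2}.
$$

Condition (3.1) gives $n\ge(PQ)^{(J+1)/2}\ge P^JQ$. The last three terms are thus at most $1/Q$, $4P^2/Q$ and $1/Q$, and their sum is at most $5P^2/Q$. Now average over $k$ and use $\sum_{k\le l}P^{k-l}\le P/(P-1)$. $\Box$

A slightly smaller loss already occurs for a power function.

**Example 3.1.** Let $f(t)=t^{-1/4}$ on $[1,n]$. Then every $S\in\mathcal T_n$ satisfies

$$
\inf_{\lambda>0}\operatorname{eff}_n(S,\lambda)=O\big((\log n)^{-1/2}\big).
$$

To see this, take $\lambda=n/x$ with $2\le x\le n$, and put $\delta=1/\log n$. The uniform design on $[1,x]$ has information at least $nx^{-1/2}\tanh(1/4)$, while $B(S)/(2\lambda)\le1$. Lemma 2.1(b), applied to dyadic intervals, shows that the points $t\le\delta x$ contribute $O(1+\lambda\sqrt{\delta x})$ to $L_\lambda(S)$. Hence

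$$
\operatorname{eff}_n(S,n/x)=O\Big(\frac1n\sum_{t\in S,\ t>\delta x}\sqrt{x/t}+\sqrt\delta+n^{-1/2}\Big).
$$

The integral of the first term with respect to $dx/x$ is at most $2\delta^{-1/2}$. Averaging over $[2,n]$ with respect to this measure proves the claim.

### 3.2 Multi-parameter models

We now use $m$ staircases with disjoint supports. For the $D$-criterion they all have the same scale. For the $A$-criterion their scales are far apart, so that each parameter in turn dominates the trace of the covariance matrix.

**Theorem 3.1.** *Assume (3.1) and $n>2m$, and put $\kappa=n/\{(n-2m)\tanh P\}$. For $\Phi=\Phi_A$ there is an $f\in\mathcal F_m$ such that every design $S$ satisfies*

$$
\inf_{\lambda>0}\operatorname{eff}_n(S,\lambda)\le\kappa\Big(\frac P{P-1}\,\frac{|S|}{mnJ}+\frac{5P^2}Q\Big).\tag{3.3}
$$

*For $\Phi=\Phi_D$ there is an $f\in\mathcal F_m$ for which the same holds with the right-hand side multiplied by $m$.*

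**Proof of Theorem 3.1.** For $Z\ge1$ define

$$
f_j(t)=Z^{j/2}\,g\Big(\frac{t-x_j}{Z^{2j}}\Big),\qquad j=1,\dots,m,
$$

where the $x_j$ are chosen so that the intervals $V_j=x_j+Z^{2j}U_J$ are disjoint. By Remark 2.1(a) we may work on an interval containing all the $V_j$. With $S_j=(S-x_j)/Z^{2j}$ and $\lambda_{jk}=\lambda_k/Z^{2j}$, we have

$$
\big(I_{\lambda_{jk}}(S)\big)_{jj}=Z^j\,i_{\lambda_k}(S_j),\qquad\sum_{j=1}^m|S_j\cap U_J|\le|S| .\tag{3.4}
$$

The observations in $V_l$ have means that involve only $\theta_l$. By the Gauss–Markov theorem, the $l$th diagonal entry of an inverse information matrix is therefore at most the variance of the best linear unbiased estimator of $\theta_l$ from these observations alone.

*The $A$-criterion.* Fix $j$ and $k$, and let $\lambda=\lambda_{jk}$. Put $n-2m+2$ points in $V_j$ as in Lemma 3.1(a). They estimate $\theta_j$ with variance at most

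$$
\frac{P^kZ^{-j}}{(n-2m+2)\tanh P}.
$$

For each $l\ne j$ use the two points $x_l$ and $x_l+2Q^JZ^{2l}$, at which $f_l^2$ equals $Z^l/P$ and $0$. They estimate $\theta_l$ with variance

$$
PZ^{-l}\big(1-e^{-4\lambda Q^JZ^{2l}}\big)\le PZ^{-l}\min\{1,\ 4\lambda_kQ^JZ^{2(l-j)}\}.
$$

Both for $l>j$ and for $l<j$, this is $O(Z^{-j-1})$ as $Z\to\infty$. We can thus fix $Z$ so large that, for all $j$ and $k$, the $m$ variances add up to at most $\kappa P^kZ^{-j}/n$.

On the other hand, $\Phi_A(I)\le I_{jj}$ for every non-negative definite $I$. Together with (3.4) this gives

$$
\operatorname{eff}_n(S,\lambda_{jk})\le\kappa\,\frac{i_{\lambda_k}(S_j)}{nP^{-k}} .
$$

Averaging over $j$ and $k$ and applying Lemma 3.1(b) proves (3.3).

*The $D$-criterion.* Take $Z=1$ and $\lambda=\lambda_k$. Let $T$ have $\lfloor n/m\rfloor$ points in each $V_j$, placed as in Lemma 3.1(a). Hadamard's inequality for $I_\lambda(T)^{-1}$ yields

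$$
\Phi_D(I_\lambda(T))\ge\lfloor n/m\rfloor P^{-k}\tanh P\ge\frac{nP^{-k}}{m\kappa}.
$$

Since $\Phi_D(I)\le\operatorname{tr}(I)/m$, it follows that

$$
\operatorname{eff}_n(S,\lambda_k)\le\kappa\sum_{j=1}^m\frac{i_{\lambda_k}(S_j)}{nP^{-k}} .
$$

Averaging over $k$ completes the proof. $\Box$

**Proof of the upper bounds in Theorem 2.1.** Fix $P\ge2$ and take

$$
Q=\log n,\qquad J=\Big\lfloor\frac{2\log n}{\log(PQ)}\Big\rfloor-1 .
$$

Then (3.1) holds for large $n$, $J\sim1/\gamma_n$, and $1/Q=o(\gamma_n)$. By Theorem 3.1, the upper limits of $m\,e_n(\Phi_A)/\gamma_n$ and $e_n(\Phi_D)/\gamma_n$ are at most $P/\{(P-1)\tanh P\}$. Now let $P\to\infty$. $\Box$

## 4 Designs attaining the bounds

The construction has two ingredients. The first is a thinning argument. A fraction $\rho$ of the points of a design can retain almost the fraction $\rho$ of $L_\lambda$. Since the remaining points are further apart, they do so even under much stronger correlation.

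**Lemma 4.1.** *For $0<\delta<1$ there is a constant $C_0=C_0(m,\delta)$ with the following property. For all $f\in\mathcal F_m$, $T\in\mathcal T_n$, $\lambda>0$ and $0<\rho\le1/2$, there is a set $S\subset T$ with $|S|\le\rho n+d$ and*

$$
I_\mu(S)\succeq(1-\delta)\,\rho\,L_\lambda(T)\qquad\text{for all }\mu\ge C_0\rho\lambda .
$$

The second ingredient confines the difficulty to $m$ bounded ranges of $\lambda$.

**Lemma 4.2.** *There is a constant $C_1=C_1(m)\ge1$ with the following property. Let $f\in\mathcal F_m$, $n\ge2$ and $1/n\le\tau\le1$. Then there are a basis $z_1,\dots,z_m$ of $\mathbb R^m$, intervals $\Lambda_j=[\beta_j/n,\,n\beta_j]$ with $\beta_j\ge0$, and a design $S_0$ with $|S_0|\le C_1\tau n$, such that for all $T\in\mathcal T_n$ and $\lambda>0$:*

*(a) $I_\lambda(S_0)\succeq(\tau/C_1)\,B(T)/\lambda$;*

*(b) $I_\lambda(S_0)[z]\ge(\tau/C_1)\,I_\lambda(T)[z]$ for every $z\in\operatorname{span}\{z_j:\lambda\notin\Lambda_j\}$.*

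Both lemmas are proved in the Appendix. They lead to the following finite-sample result.

**Theorem 4.1.** *For $0<\delta<1$ there is a constant $C=C(m,\delta)$ with the following property. Let $f\in\mathcal F_m$, $n\ge\max\{m,2\}$, $R\ge2$ and $1/n\le\rho\le1/(CR)$, and put $H=\lceil2\log n/\log R\rceil$. For every criterion $\Phi$ there is a design $S$ with*

$$
\inf_{\lambda>0}\operatorname{eff}_n(S,\lambda)\ge(1-\delta)^3\rho\tag{4.1}
$$

*and*

$$
|S|\le CR\rho n+mH(\rho n+d).\tag{4.2}
$$

*For $\Phi=\Phi_D$ there is also a design satisfying (4.1) with*

$$
|S|\le CR\rho n+H(\rho n+d)+2mH\big(R^{-1/(2m)}\rho n+d\big).\tag{4.3}
$$

**Proof of Theorem 4.1.** Put $C_2=\max\{2,C_0,C_1/\delta\}$, $C=C_1C_2$ and $\tau=C_2R\rho$. Then $1/n\le\tau\le1$, $\rho\le1/2$ and $C_0\rho\le1/R$. Lemma 4.2 gives a design $S_0$ with at most $CR\rho n$ points such that, for all $T\in\mathcal T_n$ and $\mu>0$,

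$$
\delta\,I_\mu(S_0)\succeq R\rho\,B(T)/\mu\tag{4.4}
$$

and

$$
I_\mu(S_0)[z]\ge R\rho\,I_\mu(T)[z]\qquad\text{for }z\in\operatorname{span}\{z_j:\mu\notin\Lambda_j\}.\tag{4.5}
$$

We first treat a single interval $\Gamma\subset(0,\infty)$ whose endpoints have ratio at most $R$. Choose $\lambda^*\in\Gamma$ and $T^*\in\mathcal T_n$ such that $I^*=I_{\lambda^*}(T^*)$ satisfies

$$
\Phi(I^*)\ge(1-\delta)\sup_{\lambda\in\Gamma}\ \sup_{T\in\mathcal T_n}\Phi(I_\lambda(T)).\tag{4.6}
$$

The supremum is finite by Lemma 2.1. For $0<\rho'\le\rho$, apply Lemma 4.1 to $T^*$, $\lambda^*$ and $\rho'$. This gives a design $S_\Gamma$ with at most $\rho'n+d$ points.

Every $\mu\in\Gamma$ satisfies $C_0\rho'\lambda^*\le\mu\le R\lambda^*$. If $S\supset S_0\cup S_\Gamma$, then Lemma 2.1 and (4.4) give, for all $\mu\in\Gamma$,

$$
\begin{aligned}
I_\mu(S)&\succeq(1-\delta)I_\mu(S_\Gamma)+\delta I_\mu(S_0)\\
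&\succeq(1-\delta)^2\rho'L_{\lambda^*}(T^*)+\rho\,B(T^*)/\lambda^*\ \succeq\ (1-\delta)^2\rho'I^* .
\end{aligned}\tag{4.7}
$$

For a general criterion, cover each $\Lambda_j$ with $\beta_j>0$ by $H$ intervals $\Gamma$ of ratio $R$, and use $\rho'=\rho$. Let $S$ be the union of $S_0$ and all the $S_\Gamma$. Then (4.2) holds. On the intervals $\Gamma$, the efficiency is at least $(1-\delta)^3\rho$ by (4.6) and (4.7). Outside them, (4.5) holds for every $z$, so the efficiency is at least $R\rho$. This proves (4.1).

For the $D$-criterion, treat $\Lambda_1$ as before. Cover each of the other $\Lambda_j$ with $\beta_j>0$ by $2H$ intervals of ratio $\sqrt R$, and use $\rho'=R^{-1/(2m)}\rho$ on these. Then (4.3) holds. It remains to consider a value $\mu\notin\Lambda_1$ in one of the shorter intervals. By (4.5) and Lemma 2.1(d),

$$
I_\mu(S)[z_1]\ge R\rho\,I_\mu(T^*)[z_1]\ge\sqrt R\,\rho\,I^*[z_1].
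$$

The matrix $I^*$ is non-singular by (4.6). The largest eigenvalue of $(I^*)^{-1/2}I_\mu(S)(I^*)^{-1/2}$ is therefore at least $\sqrt R\,\rho$. By (4.7), all its eigenvalues are at least $(1-\delta)^2R^{-1/(2m)}\rho$. Their product is thus at least $\{(1-\delta)^2\rho\}^m$, and (4.1) follows from (4.6). $\Box$

**Proof of the lower bounds in Theorem 2.1.** Fix $\delta$ and take $R=\log n/(\log\log n)^2$, so that $H\sim1/\gamma_n$. Use $\rho=(1-\delta)\gamma_n/m$ in (4.2) and $\rho=(1-\delta)\gamma_n$ in (4.3). In both cases $R\to\infty$ and $R\rho\to0$. Theorem 4.1 therefore applies for large $n$, and

$$
|S|\le(1-\delta+o(1))\,n\tag{4.8}
$$

uniformly in $f$ and $\Phi$. Since $\delta$ is arbitrary, (4.1) gives the assertion. $\Box$

The same results determine the order of the sample size at which a constant efficiency becomes possible.

**Corollary 4.1.** *Fix $m$.*

*(a) There are $c,C'>0$ such that, for all large $n$, every $f\in\mathcal F_m$ and every criterion, some design with at most $C'n\log n$ points satisfies $\inf_\lambda\operatorname{eff}_n(S,\lambda)\ge c$.*

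*(b) Let $\Phi\in\{\Phi_A,\Phi_D\}$ and $\eta>0$. There is a $c'>0$ such that, for each large $n$ and some $f\in\mathcal F_m$, every design with $\inf_\lambda\operatorname{eff}_n(S,\lambda)\ge\eta$ has at least $c'n\log n$ points.*

**Proof.** For (a), take $\delta=1/2$, $R=2$ and $\rho=1/(2C)$ in Theorem 4.1. For (b), take $P=2$, $Q=\max\{4,80m/\eta\}$ and the largest $J$ allowed by (3.1), which is of order $\log n$. For large $n$ we have $\kappa\le2$, and Theorem 3.1 gives $\eta\le4|S|/(nJ)+\eta/2$. $\Box$

**Remark 4.1.** For $a>0$, Theorem 2.1 remains true if Brownian motion is added to the family of error processes. Its information matrix is $f(t_1)f(t_1)^\top/t_1+B(T)$. Multiplying (4.4) by $\mu$ and letting $\mu\to0$ gives $B(S_0)\succeq2R\rho B(T)$. By Lemma A.1, at most $d+1$ further points provide Brownian information at least $f(t)f(t)^\top/(2mt)$ for every $t$. Averaging the two bounds shows that the enlarged design has efficiency at least $\min\{R\rho,1/(4m)\}$ under Brownian motion. The result thus covers both kernels compared by Dette et al. (2017).

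## 5 Estimation without knowledge of the correlation parameter

Weighted least squares uses $\lambda$. We now show that a bounded number of extra observations removes this dependence, uniformly over all models, designs and values of $\lambda$.

We estimate $\lambda$ from closely spaced increments. Here it matters that the error variance in (2.1) is known, because such increments determine only its product with $\lambda$ [see Ying (1991)]. Unbiasedness follows from the symmetry argument of Kackar and Harville (1981).

**Theorem 5.1.** *For $\delta>0$ there is an integer $k=k(m,\delta)$ with the following property. Let $f\in\mathcal F_m$, and let $S$ be a design whose design matrix has rank $m$. Then there are $k+1$ further points and an estimator $\hat\theta$, neither depending on $\lambda$, such that in model (2.1)*

$$
\mathbb E[\hat\theta]=\theta,\qquad\operatorname{Var}(\hat\theta)\preceq(1+\delta)\,I_\lambda(S)^{-1}\qquad\text{for all }\theta\in\mathbb R^m,\ \lambda>0 .
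$$

**Proof of Theorem 5.1.** The symbols $\mathbf X$, $\Sigma_\lambda$, $I_\lambda$ and the error vector $\boldsymbol\varepsilon$ refer to $S$. Fix $\eta>0$. As $\lambda\to\infty$, the matrix $\Sigma_\lambda$ tends to the identity. Hence there is a $\bar\lambda$ with $\Sigma_\lambda\preceq e^\eta\Sigma_\mu$ for all $\lambda,\mu\ge\bar\lambda$.

Put $h=\min\{\eta/\bar\lambda,(b-a)/k\}$ and observe the process at $a,a+h,\dots,a+kh$. Let $\mathbf D$ be the vector of the $k$ successive increments. Its possible means form a subspace of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of this subspace, and set

$$
\hat\lambda=\min\Big\{\frac{|\Pi\mathbf D|^2}{2kh},\ \bar\lambda\Big\}.
$$

We define $\hat\theta$ as the weighted least squares estimator on $S$ for the parameter value $\hat\lambda$.

*Accuracy of $\hat\lambda$.* Put $r=e^{-\lambda h}$ and $\lambda_0=\min\{(1-r)/h,\bar\lambda\}$. From $xe^{-x}\le1-e^{-x}\le x$ we obtain $e^{-\eta}\le\lambda_0/\min\{\lambda,\bar\lambda\}\le1$. Lemma 2.1(d) and the choice of $\bar\lambda$ then give, for $\mu=\lambda_0e^s$ and all real $s$,

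$$
e^{-2\eta-|s|}\,\Sigma_\mu\preceq\Sigma_\lambda\preceq e^{2\eta+|s|}\,\Sigma_\mu .\tag{5.1}
$$

Moreover, $\hat s=\log(\hat\lambda/\lambda_0)$ satisfies $|\hat s|\le|\log V|$, where $V=|\Pi\mathbf D|^2/\{2k(1-r)\}$.

The covariance matrix of $\mathbf D$ has diagonal entries $2(1-r)$ and entries $-(1-r)^2r^{j-1}$ at lag $j\ge1$. Its norm is therefore at most $4(1-r)$. Consequently $V$ is distributed as $\sum_{i=1}^kp_i\xi_i^2$, where the $\xi_i$ are independent standard normal variables and

$$
0\le p_i\le\frac2k,\qquad1-\frac{2m}k\le\sum_{i=1}^kp_i\le1 .
$$

In particular, $\operatorname{Var}(V)\le4/k$. For $k\ge4m$, at least $k/8$ of the $p_i$ are at least $1/(4k)$. So $V$ lies stochastically between $\chi^2_{\lceil k/8\rceil}/(4k)$ and $2\chi^2_k/k$, and $\mathbb E[V^8+V^{-8}]$ is bounded by an absolute constant for $k\ge\max\{4m,200\}$.

Let $\psi(s)=\mathbb P(|\log V|\ge|s|)$. The moment bound gives $\psi(s)=O(e^{-8|s|})$. Chebyshev's inequality gives $\psi(s)\to0$ as $k\to\infty$ for each $s\ne0$. Both bounds depend only on $m$, $k$ and $s$. By dominated convergence,

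$$
\int_{\mathbb R}e^{|s|}\psi(s)^{1/4}\,ds\to0\qquad(k\to\infty),\tag{5.2}
$$

uniformly in $f$, $S$ and $\lambda$.

*Variance of $\hat\theta$.* Let $G_s=I_\mu^{-1}\mathbf X^\top\Sigma_\mu^{-1}$ with $\mu=\lambda_0e^s$, so that $\hat\theta-\theta=G_{\hat s}\boldsymbol\varepsilon$. With a dot denoting the derivative in $s$,

$$
\dot G_s=-G_s\dot\Sigma_\mu\Sigma_\mu^{-1}(\mathrm{Id}-\mathbf XG_s).
$$

Lemma 2.1(d) implies $-\Sigma_\mu\preceq\dot\Sigma_\mu\preceq\Sigma_\mu$, and hence $\dot\Sigma_\mu\Sigma_\mu^{-1}\dot\Sigma_\mu\preceq\Sigma_\mu$. Since also $(\mathrm{Id}-\mathbf XG_s)\Sigma_\mu(\mathrm{Id}-\mathbf XG_s)^\top\preceq\Sigma_\mu$, we get

$$
\dot G_s\Sigma_\mu\dot G_s^\top\preceq G_s\Sigma_\mu G_s^\top=I_\mu^{-1}.
$$

Fix $z$ and put $\sigma^2=I_\lambda^{-1}[z]$. By (5.1), the centered normal variables $z^\top G_s\boldsymbol\varepsilon$ and $z^\top\dot G_s\boldsymbol\varepsilon$ have standard deviations at most $e^{2\eta+|s|}\sigma$. Furthermore,

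$$
|z^\top G_{\hat s}\boldsymbol\varepsilon|\le|z^\top G_0\boldsymbol\varepsilon|+\int_{\mathbb R}|z^\top\dot G_s\boldsymbol\varepsilon|\;\mathbf 1\{|s|\le|\log V|\}\,ds .
$$

The inequalities of Minkowski and Cauchy–Schwarz now yield

$$
\big(\mathbb E[(z^\top(\hat\theta-\theta))^2]\big)^{1/2}\le e^{2\eta}\sigma\Big(1+3^{1/4}\int_{\mathbb R}e^{|s|}\psi(s)^{1/4}ds\Big).
$$

By (5.2), this is at most $\sqrt{1+\delta}\,\sigma$ for small $\eta$ and large $k$.

Finally, $\hat\lambda$ is an even function of the error process. The integrable vector $\hat\theta-\theta$ is therefore an odd function of it, and has mean zero. $\Box$

By (4.8), the designs of Section 4 leave room for these extra points. Theorem 2.1 thus also gives the best guarantee for a pair consisting of a non-sequential design and an unbiased estimator, when neither may depend on $\lambda$.

## A Appendix: Remaining proofs

### A.1 Two auxiliary results

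The first result is a form of the argument of Kiefer and Wolfowitz (1960). The second is the usual bound on the support of a basic solution of a linear program.

**Lemma A.1.** *Let $\mathcal A$ be a non-empty bounded set of non-negative definite $m\times m$ matrices. There is a convex combination $\bar A$ of at most $d+1$ of its elements such that $A\preceq2m\bar A$ for all $A\in\mathcal A$.*

**Proof.** After restriction to the orthogonal complement of the common null space, we may assume that the convex hull of $\mathcal A$ contains a non-singular matrix. Let $A_*$ maximize the determinant on the closed convex hull. Differentiation in the direction $A-A_*$ gives $\operatorname{tr}(A_*^{-1}A)\le m$, so that $A\preceq mA_*$. Choose $\bar A\succeq A_*/2$ in the convex hull and apply Carathéodory's theorem. $\Box$

**Lemma A.2.** *Let $A_1,\dots,A_k$ be symmetric $m\times m$ matrices whose indices are partitioned into groups. Call $x\in[0,\infty)^k$ admissible if its sum over each group is at most $1$. For every admissible $x$ there is an admissible $y$ with $\sum y_iA_i=\sum x_iA_i$ and at most $\sum x_i+d$ non-zero coordinates.*

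**Proof.** The admissible $y$ satisfying the $d$ linear equations form a non-empty polytope. Take a vertex that minimizes $\sum y_i$. Its number of non-zero coordinates is at most $d$ plus the number of groups with sum exactly $1$. The latter number is at most $\sum y_i\le\sum x_i$. $\Box$

### A.2 Proof of Lemma 4.1

Put $L=L_\lambda(T)$, $\ell=1/(\rho\lambda)$ and $\eta=\delta/(2m)$. For $u\in[0,\ell)$ consider the cells

$$
[\,u+j\ell,\ u+(j+1-\eta)\ell\,],\qquad j\in\mathbb Z .
$$

Let $L_u$ be the sum of the terms $w_if(t_i)f(t_i)^\top$ for which $t_i$ lies in no cell. The average of $L_u$ over $u$ is $\eta L$. Hence some $u$ satisfies $\operatorname{tr}(L^+L_u)\le\eta m$, where $L^+$ is the Moore–Penrose inverse. The range of $L_u$ is contained in that of $L$, so for this $u$ we have $L_u\preceq(\delta/2)L$.

Give each point $t_i$ that lies in a cell the mass $x_i=\rho w_i$. By Lemma 2.1(b), each cell has mass at most $\rho(1+\lambda\ell/2)=\rho+1/2\le1$. Lemma A.2, with the cells as groups, gives admissible masses $y_i$ such that

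$$
\sum_iy_if(t_i)f(t_i)^\top=\rho(L-L_u)\succeq(1-\delta/2)\rho L .
$$

Their support $S$ has at most $\rho n+d$ points.

Choose a random set $S'\subset S$ that has at most one point in each cell and contains $t_i$ with probability $y_i$. The points of $S'$ are at least $\eta\ell$ apart. By Lemma 2.1,

$$
I_\mu(S)\succeq L_\mu(S')\succeq\tanh(\mu\eta\ell/2)\sum_{t\in S'}f(t)f(t)^\top .
$$

Taking expectations gives $I_\mu(S)\succeq\tanh(\mu\eta\ell/2)(1-\delta/2)\rho L$. If $\mu\ge C_0\rho\lambda$, then $\mu\ell\ge C_0$. It therefore suffices to choose $C_0$ with $\tanh(C_0\eta/2)\ge1-\delta/2$. $\Box$

### A.3 Proof of Lemma 4.2

We write $\lesssim$ and $\gtrsim$ for inequalities up to positive factors depending only on $m$, and put $f_z=z^\top f$.

Apply Lemma A.1 to $\{B(T):T\in\mathcal T_n\}$ and to $\{f(t)f(t)^\top:t\in[a,b]\}$. This gives a convex combination $\bar B$ of at most $d+1$ matrices $B(T_s)$, and a convex combination $F$ of at most $d+1$ matrices $f(x_s)f(x_s)^\top$. They satisfy

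$$
B(T)\preceq2m\bar B\quad(T\in\mathcal T_n),\qquad F[z]\le\|z\|^2\le2mF[z].\tag{A.1}
$$

In particular, $F$ is positive definite. Choose a basis $z_1,\dots,z_m$ that is orthonormal for $F$ and orthogonal for $\bar B$. Put $\beta_j=\bar B[z_j]$, ordered so that $\beta_1\le\dots\le\beta_m$. The design $S_0$ has two parts.

*Points for the increments of $f$.* Apply Lemma A.2 to the summands of $B(T_s)$, with groups of size one and all masses equal to $\tau$. It selects at most $\tau n+d$ summands whose sum dominates $\tau B(T_s)$. Let $T_s'$ consist of the endpoints of the corresponding intervals. These intervals still join consecutive points of $T_s'$, so $B(T_s')\succeq\tau B(T_s)$. We include all the $T_s'$ in $S_0$. By Lemma 2.1(a) and (c),

$$
I_\lambda(S_0)\succeq\frac{\tau\bar B}{2\lambda}\qquad(\lambda>0).\tag{A.2}
$$

Together with (A.1), this proves part (a).

*Points for the values of $f$.* Put $p=\lceil\tau n\rceil$ and

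$$
\ell_r=\min\Big\{b-a,\ \frac1{16m^2\beta_r}\Big\},\qquad r=1,\dots,m,
$$

with $1/0=\infty$. For each $r$ and each $x_s$, choose a subinterval of $[a,b]$ of length $\ell_r$ containing $x_s$. We include in $S_0$ its uniform grid $G_{rs}$ of $p+1$ points. Since $\tau n\ge1$, we have $p+1\le3\tau n$ and $|S_0|\lesssim\tau n$.

Let $z\in\operatorname{span}\{z_1,\dots,z_r\}$. Applying (A.1) to two-point designs gives

$$
|f_z(t)-f_z(t')|^2\le2m\bar B[z]\,|t-t'|\le2m\beta_r\|z\|^2|t-t'| .
$$

For some $s$ we have $f_z(x_s)^2\ge F[z]\ge\|z\|^2/(2m)$. By the choice of $\ell_r$, it follows that $f_z^2\ge\|z\|^2/(8m)$ on $G_{rs}$. The weights of this grid add up to

$$
1+p\tanh\Big(\frac{\lambda\ell_r}{2p}\Big)\gtrsim\tau\min\{n,\,1+\lambda\ell_r\}.
$$

If $\lambda>n\beta_r$, then either $\ell_r=b-a$ or $\lambda\ell_r\ge n/(16m^2)$. In both cases, with $W_\lambda$ as in (2.3),

$$
L_\lambda(G_{rs})[z]\gtrsim\tau W_\lambda\|z\|^2 .\tag{A.3}
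$$

*Proof of part (b).* Let $z\in\operatorname{span}\{z_j:\lambda\notin\Lambda_j\}$. Write $z=z_-+z_+$, where $z_-$ involves the indices with $n\beta_j<\lambda$ and $z_+$ those with $\beta_j>n\lambda$. By (A.1), the orthogonality of the basis and (A.2),

$$
n\|z_+\|^2\le2mnF[z_+]\le\frac{2m\bar B[z_+]}\lambda\le\frac{2m\bar B[z]}\lambda\lesssim\frac{I_\lambda(S_0)[z]}\tau .\tag{A.4}
$$

If $z_-\ne0$, let $r$ be the largest index with $n\beta_r<\lambda$, and let $G$ be a grid for which (A.3) holds for $z_-$. Using $G\subset S_0$ and (A.4), we get

$$
\tau W_\lambda\|z_-\|^2\lesssim L_\lambda(G)[z_-]\le2L_\lambda(G)[z]+2(p+1)\|z_+\|^2\lesssim I_\lambda(S_0)[z].\tag{A.5}
$$

The resulting bound is trivial if $z_-=0$. Finally, (2.3), (A.4), (A.5) and part (a) give, for every $T\in\mathcal T_n$,

$$
I_\lambda(T)[z]\le2W_\lambda\|z_-\|^2+2n\|z_+\|^2+\frac{B(T)[z]}{2\lambda}\lesssim\frac{I_\lambda(S_0)[z]}\tau .
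$$

This proves part (b). $\Box$
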